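# ERROR-FREE COUPLINGS FOR SIMULATION-BASED POLICY ITERATION

Claude

*Autonomous unpublished manuscript*

The bias of a policy in an average-reward Markov decision process can be estimated by coupling two sample paths and recording the difference in their rewards. We show that, up to rounding, this estimator can be given any bounded distribution that has the correct mean. For bounded rewards, the coupling time can also be given exponential tails. Consequently, simulation-based policy iteration with a fixed run length can be made to follow exact policy iteration with probability 1, which step-by-step couplings cannot do in general. Under a mild arithmetic condition, a unique optimal decision rule can be coupled with any competing policy so that the competitor leads in only a bounded expected number of periods. Finally, for integer rewards and for rewards with densities, we find the least expected coupling time that exhibits an advantage of size $\epsilon$ on every sample path. It is an explicit multiple of $\log(1/\epsilon)$, up to a bounded term.

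## 1. INTRODUCTION

Policy iteration for an average-reward Markov decision process (MDP) repeatedly asks whether it is better to start the current policy in one state or in another. The answer is a difference between two values of the bias. One way to obtain it is to run the Markov chain from both states, arrange that the two paths eventually coincide, and record the difference $H$ in total reward. In simulation, $H$ serves as an unbiased estimator. In the control of queues, it serves as a method of proof, since a coupling with $H\ge0$ on every path settles the comparison [11].

Cooper, Henderson, and Lewis [2] analyze simulation-based policy iteration (SBPI), in which estimates replace the exact bias. They give an example, built on common random numbers, where SBPI leaves the optimal policy infinitely often although the run lengths diverge. They then derive growth conditions that restore convergence, observe that these exclude fixed run lengths, and ask which estimator one should use. Their estimator of the bias is $H$, with the coupling left unspecified. This raises the question of how much the choice of coupling can accomplish.

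One would expect rather little in general, because pathwise dominance looks much stronger than dominance in expectation. Our main result says otherwise: *apart from rounding, every bounded law with the correct mean is the law of $H$ under some coupling with finite expected coupling time.* It covers all finite ergodic chains, as well as geometrically ergodic countable chains with unbounded rewards. In particular, for nonlattice rewards, every strict inequality between values of the bias has a sample-path proof. We obtain three further results.

- With suitable couplings and a fixed run length, SBPI never makes an error. For nonlattice rewards, one replication suffices.
- A unique optimal rule dominates every history-dependent policy pathwise, outside a set of periods of uniformly bounded expected size. It therefore dominates in the usual stochastic order, up to errors that are summable over the horizon.
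- For integer rewards or rewards with densities, the shortest sample-path proof of an advantage $\epsilon$ has expected length $2\Gamma\log(1/\epsilon)+O(1)$, with $\Gamma$ explicit. With densities, the least variance of $H$ thus decays exponentially in the expected coupling time.

Douc, Jacob, Lee, and Vats [3] develop the estimator $H$ for Markovian couplings. Optimality results for common random numbers [4,16,20] concern restricted classes of couplings. Zero-variance constructions are known for importance sampling [9] and control variates [7], but they alter the dynamics or the estimator, whereas we alter only the dependence between paths. Our couplings look ahead, as do maximal couplings [5,6] and the couplings of a diffusion together with its integral in [1].

The closest result we know is due to Pomatto, Strack, and Tamuz [17]: if $EU>EV$, then $U+Z$ stochastically dominates $V+Z$ for some independent $Z$. They design $Z$, and note that it cannot in general be bounded. Here the only available noise is the future of the given chain, which for a finite chain is bounded at every horizon. Comparisons of policies through pathwise limit theorems go back to Mandl [13], and almost-sure overtaking criteria are studied by Leizarowitz [10]. We know of no earlier bound, uniform over policies, on the number of periods in which a competitor leads.

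Like the zero-variance schemes just mentioned, our couplings are built from the model and encode the solution. They determine what the coupling method can achieve. We do not claim that they are cheaper to compute than the bias.

Section 2 fixes notation, and Section 3 shows that step-by-step couplings cannot succeed with bounded work. Section 4 proves the main theorem. Section 5 establishes the three results above, and Section 6 concludes.

## 2. MARKOV DECISION PROCESSES AND COUPLINGS

An MDP has a finite state space $\mathbb X$, finite action sets, rewards $r(x,a)$, and transition probabilities $p(y|x,a)$. Let $D$ be the set of deterministic decision rules. We assume that the matrix $P_d$ is irreducible and aperiodic for each $d\in D$. The gain $g_d$ and the bias $h_d=\sum_{k\ge0}(P_d^kr_d-g_d)$ satisfy $h_d=r_d-g_d+P_dh_d$. Put
$$\phi(d)=\arg\max_{d'\in D}\{r_{d'}+P_{d'}h_d\},$$
and let $D^*$ be the set of optimal rules. By [18, Sect. 8.6], as used in [2, Thm. 4.2],
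$$d_{j+1}\in\phi(d_j)\text{ for all }j\quad\Longrightarrow\quad d_j\in D^*\text{ for all }j\ge|D|.\tag{2.1}$$

When discussing a single chain, we drop $d$ and allow a countable state space. A random variable $V$ has *exponential tails* if $Ee^{s|V|}<\infty$ for some $s>0$. The letter $C$ denotes constants that may change from line to line.

**Assumption A.** The matrix $P$ is irreducible and aperiodic, and the return time to some state $o$ has exponential tails. The stationary law $\varpi$ satisfies $\varpi(r^4)<\infty$. The initial laws $\mu$ and $\nu$ are bounded by a multiple of $\varpi$.

This holds for every finite irreducible aperiodic chain. It also holds for a stable uniformized $M/M/1$ queue with polynomial costs and finitely supported initial laws.

A *coupling* is a pair of $P$-chains $X$ and $Y$ on one probability space, with $X_0\sim\mu$ and $Y_0\sim\nu$. Define
$$\eta=\inf\{t:X_k=Y_k\text{ for all }k\ge t\},\qquad H=\sum_{k<\eta}[r(X_k)-r(Y_k)].$$
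Unlike [2], we allow the paths to meet and separate before time $\eta$. The coupling is *admissible* if $E\sum_{k<\eta}(1+|r(X_k)|+|r(Y_k)|)<\infty$. In that case, dominated convergence gives
$$EH=\Delta:=\sum_{k\ge0}(\mu P^kr-\nu P^kr)=\mu h-\nu h.\tag{2.2}$$
Chains are coupled *step by step* if each is a $P$-chain with respect to one common filtration. Markovian couplings and the usual common random numbers are of this kind.

The reward of a possible path $x_0,\dots,x_b$ is $r(x_0)+\dots+r(x_{b-1})$. Let $\Lambda$ be the set of differences between the rewards of two paths from $o$ to $o$ of equal length. Concatenation shows that $\Lambda$ is a subgroup of $\mathbb R$. The rewards are *nonlattice* if $\Lambda$ is dense. For example, if three states of a finite chain have self-loops, then Lebesgue-almost every $r$ is nonlattice.

We use the following form of SBPI, with run length $n$. The reference law $\nu_d$ is arbitrary, and the choice in [2] is the stationary law.

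**Simulation-based policy iteration algorithm**

- **Step (i). Initialization.** Pick $d_0\in D$ and put $j=0$.
- **Step (ii). Evaluation.** Put $d=d_j$. Using fresh randomness, generate independent $P_d$-chains $Y^1,\dots,Y^n$ from $\nu_d$ and, for each $x$, independent $P_d$-chains $X^{x,1},\dots,X^{x,n}$ from $x$. The dependence *between* these families may be chosen freely. Let $\hat h(x)$ be the average of $H$ over the pairs $(X^{x,i},Y^i)$.
- **Step (iii). Improvement.** Pick $d_{j+1}\in\arg\max_{d'}\{r_{d'}+P_{d'}\hat h\}$, increase $j$, and return to Step (ii).

The *work* of an iteration is the sum of the coupling times of all its pairs.

## 3. A COUNTEREXAMPLE FOR STEP-BY-STEP COUPLINGS

Take states $0,\dots,5$, with rewards $r(3)=\sqrt5$, $r(5)=1$, and zero elsewhere. Only state 0 offers a choice. Action $\alpha$ moves to states $0,1,2$ with probabilities $\frac12,\frac13,\frac16$, and action $\beta$ with probabilities $\frac12,\frac16,\frac13$. State 1 moves to 3 or 4 with equal probability, state 2 moves to 5, and states 3, 4, and 5 move to 0.

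Under either rule, the rewards are nonlattice, and
$$h(1)-h(2)=\sqrt5/2-1>0,\qquad h(4)-h(5)=-1.$$
Thus $\alpha$ is uniquely optimal, and SBPI selects $\beta$ whenever $\hat h(1)<\hat h(2)$.

Suppose that an iteration couples its paths step by step, with expected work $W<\infty$. Let $\eta_i\ge1$ and $H_i$ refer to the pair $(X^{1,i},X^{2,i})$, so that $n\le\sum_iE\eta_i\le W$. The process
$$M^i_t=\sum_{k<t}[r(X^{1,i}_k)-r(X^{2,i}_k)]+h(X^{1,i}_t)-h(X^{2,i}_t)$$
is a martingale. Its increments are bounded and vanish from time $\eta_i$ on. Hence it converges to $H_i$ in $L^2$, and $EH_i^2\le CE\eta_i$.

Put $V=\sum_iH_i=n[\hat h(1)-\hat h(2)]$, so that $EV^2\le CnW$. With probability $2^{-n}$, every $X^{1,i}$ moves first to state 4, and then $\sum_iM_1^i=-n$. Therefore $EV^-\ge n2^{-n}$, and the Cauchy–Schwarz inequality gives
$$P(V<0)\ge4^{-n}/(CW).$$
If the expected work per iteration is bounded, then so is $n$, and SBPI selects $\beta$ infinitely often with probability 1. This remains true if the step-by-step coupling changes from one iteration to the next.

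## 4. THE COUPLING RESULT

We will reduce the construction to a problem about a random walk on $\mathbb Z^3$, and we begin with three lemmas on that walk. Fix positive probabilities $p=(p_0,p_1,p_2)$. Let $\xi_1,\xi_2,\dots$ be i.i.d. *types* in $\{0,1,2\}$ with law $p$. A step of type $i$ adds one to coordinate $i$, and $\kappa$ denotes the law of a step. Stopping times may use independent randomization.

The first lemma relies on a theorem of Nacu and Peres [15, Thm. 2]. If $f$ is real analytic on a closed interval $I\subset(0,1)$ and takes values in $(0,1)$, then a single procedure turns tosses of an $x$-coin into an $f(x)$-coin for every $x\in I$, using a number of tosses with exponential tails.

LEMMA 4.1: *Let $\gamma(p')$ be real analytic in $(p_1',p_2')$ near $p$, with $\gamma(p)=0$, and let $\epsilon>0$. There are a stopping time $N$ and a random variable $V$, determined at time $N$, such that $|V|\le\epsilon$ and the following holds. Under every type law $p'$ near $p$, the time $N$ has exponential tails and $E_{p'}V=\gamma(p')$.*

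PROOF: We may assume $\gamma\not\equiv0$. Write $\gamma(p')=\sum_{i+j\ge1}\gamma_{ij}(p_1'-p_1)^i(p_2'-p_2)^j$. Choose a small $s>0$ with
$$K:=\sum|\gamma_{ij}|s^{i+j}\le\epsilon\quad\text{and}\quad\sum|\gamma_{ij}|(2s)^{i+j}<\infty.$$
For $k=1,2$, apply the Nacu–Peres theorem to the coin $1\{\xi=k\}$ and to $f(x)=\frac12+(x-p_k)/(2s)$ on $|x-p_k|\le s/2$. This produces a random sign with mean $(p_k'-p_k)/s$.

Draw $(i,j)$ with probability $|\gamma_{ij}|s^{i+j}/K$. From consecutive stretches of types, produce $i$ signs of the first kind and $j$ of the second. Let $V$ be their product times $K\operatorname{sgn}\gamma_{ij}$. Then $E_{p'}V=\gamma(p')$. Since $i+j$ and the cost of each sign have exponential tails, so does the total cost $N$. ■

For a signed measure $f$ on $\mathbb Z^3$, write $\hat f(w)=\sum_zf(z)w_0^{z_0}w_1^{z_1}w_2^{z_2}$, and let $\|\cdot\|$ be the $\ell^1$ norm of the coefficients. Then $\hat\kappa(w)=\sum_ip_iw_i$. Let $\Pi$ be the plane $\{\hat\kappa=1\}$, which contains $\mathbf 1=(1,1,1)$.

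LEMMA 4.2: *Under either condition below, $f=G-G*\kappa$ for some summable $G$. Under the first, $|G|$ has an exponential moment.*

1. *$|f|$ has an exponential moment, and $\hat f$ vanishes at the real points of $\Pi$ near $\mathbf 1$.*
2. *$|f|$ has a third moment, and the quadratic Taylor polynomial of $\hat f$ at $\mathbf 1$, computed term by term, vanishes on $\Pi$.*

PROOF: Use the affine coordinates $y_0=1-\hat\kappa$, $y_1=w_1-w_0$, and $y_2=w_2-w_0$, which vanish at $\mathbf 1$. We must divide $\hat f$ by $y_0$.

Under the first condition, $\hat f$ is holomorphic near the torus $|w_0|=|w_1|=|w_2|=1$. The only zero of $y_0$ on this torus is $\mathbf 1$. Near that point, $\hat f$ vanishes when $y_0=0$ for real $y_1,y_2$, and hence also for complex ones. Thus $\hat f/y_0$ is holomorphic near the whole torus. Its Laurent coefficients decay exponentially, and they define $G$.

For the second condition, note that $w^z-1=\sum_i(w_i-1)R_i(w)$, where $\pm R_i$ is a sum of $|z_i|$ monomials $w^{z'}$ with $|z'|_1\le|z|_1$. Apply this three times and sum against $f$. This expresses $\hat f$ as its quadratic Taylor polynomial plus finitely many terms $y_iy_jy_k\hat f_{ijk}$ with $f_{ijk}$ summable. The polynomial is divisible by $y_0$, so only the terms with $i,j,k\in\{1,2\}$ need attention.

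If $Z$ is multinomial with parameters $n+1$ and $p$, then
$$\|y_i\hat\kappa^n\|=\frac1{n+1}E\left|\frac{Z_i}{p_i}-\frac{Z_0}{p_0}\right|=O(n^{-1/2}),\qquad i=1,2.$$
Splitting $\hat\kappa^n$ into three factors gives $\|y_iy_jy_k\hat\kappa^n\|=O(n^{-3/2})$. Hence $\sum_ny_iy_jy_k\hat\kappa^n$ converges in norm, and its product with $y_0$ is $y_iy_jy_k$. ■

The next argument adapts the construction of stopping rules from occupation measures [12,19].

LEMMA 4.3: *Let $Q$ and $Q'$ be probability laws on $\mathbb Z^3$ with $Q-Q'=G-G*\kappa$ and $G$ summable. Walks started from $Q$ and $Q'$ can be stopped, at times of finite mean, so that their final positions have the same law. If $Q$, $Q'$, and $|G|$ have exponential moments, then these times have exponential tails.*

PROOF: Put
$$\rho=Q-G^++G^+*\kappa=Q'-G^-+G^-*\kappa.$$
At each point, one of $G^+$ and $G^-$ vanishes, so $\rho\ge0$. Let the walk from $Q$ continue at $z$ with probability $s(z)=G^+(z)/[G^+(z)+\rho(z)]$, where $0/0=0$.

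Each step raises the *level* $z_0+z_1+z_2$ by one, so no point is visited twice. Let $U(z)$ be the probability of visiting $z$ and continuing. Both $U$ and $G^+$ solve $U=s\cdot(Q+U*\kappa)$. The mass of $|U-G^+|$ on level $n$ is therefore nonincreasing in $n$. It tends to zero as $n\to-\infty$, because $G^+$ is summable and the mass of $U$ on level $n$ is at most the $Q$-probability of levels up to $n$. Hence $U=G^+$.

The stopping time thus has mean $\|G^+\|$, and the final position has law $(1-s)(Q+G^+*\kappa)=\rho$. The same argument applies to $Q'$ and $G^-$. The last assertion holds because each stopping time is the final level minus the initial level. ■

We can now prove the main result.

THEOREM 4.4: *Suppose that Assumption A holds, and let $0<\delta\in\Lambda$ and $c\in\mathbb R$. Let $q$ be a finitely supported law on $\mathbb Z$, not a point mass, with $c+\delta\sum_\ell\ell q_\ell=\Delta$. Then there are an admissible coupling and a random variable $L\sim q$ such that*
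$$|H-c-\delta L|<2\delta\quad\text{almost surely}.\tag{4.1}$$
*Moreover, the following hold:*

1. *If $r$ is bounded, then $\eta$ has exponential tails.*
2. *If $c$ and all values of $r$ lie in $\delta\mathbb Z$, then $H=c+\delta L$.*
3. *$P(L=\ell\mid Y)\ge q_\ell/2$ for every $\ell$.*

PROOF: *Step 1: Blocks.* Choose paths $B_1$ and $B_2$ from $o$ to $o$, of common length $b$, whose rewards satisfy $r_1-r_2=\delta$. A *block* is the path of the chain from $o$ up to its first visit to $o$ at or after time $b$. A chain started at $o$ is a concatenation of i.i.d. blocks. Give $B_1$ type 1, $B_2$ type 2, and every other block type 0, and let $p$ be the law of the type. Replacing $(B_1,B_2)$ at the outset by $(B_1B_1,B_2B_1)$ ensures that $p_0>0$.

*Step 2: Initial segments.* Run independent chains from $\mu$ and $\nu$, and let $M$ be the least $m\ge0$ for which both are at $o$ at time $bm$. We claim that $M$ has exponential tails.

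By Kendall's theorem [14, Thm. 15.1.1], an aperiodic renewal sequence converges geometrically to a positive limit if and only if its increments have exponential tails. Apply this first to $P^m(o,o)$ and then to $P^{bm}(o,o)^2$. It shows that the return time $T$ to $(o,o)$ of the pair observed every $b$ steps has exponential tails. Under $\varpi\otimes\varpi$, we have $P(M=m)=\varpi(o)^2P(T>m)$. Since $\mu\otimes\nu\le C\varpi\otimes\varpi$, the claim follows.

Let $S$ and $S'$ be the rewards of the two chains before time $bM$. By the Minkowski and Hölder inequalities, either chain satisfies
$$\Big\|\sum_{k<bM}|r(X_k)|\Big\|_{L^3}\le\sum_k\|r(X_k)\|_{L^4}P(bM>k)^{1/12}<\infty.$$
Joining the chains at time $bM$ is therefore an admissible coupling, and $ES-ES'=\Delta$.

Obtain integers $J$ and $J'$ by rounding $(S-c-Mr_2)/\delta$ and $(S'-Mr_2)/\delta$ at random to adjacent integers, preserving conditional means. Then $E(J-J')=\sum_\ell\ell q_\ell$. We represent the two initial segments by the points
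$$Z^{\rm in}=(0,J,M-J),\qquad \tilde Z^{\rm in}=(0,J',M-J').$$
With $u=w_1/w_2$, their generating functions are $F=Eu^Jw_2^M$ and $\tilde F=Eu^{J'}w_2^M$. For bounded $r$, these are analytic near $\mathbf 1$. For unbounded $r$, let $F$ and $\tilde F$ denote instead their quadratic Taylor polynomials in $(u-1,w_2-1)$. In both cases, $F=\tilde F$ when $u=1$.

*Step 3: The variable $L$.* Choose distinct $\ell_1,\ell_2$ in the support of $q$, and set
$$\gamma=\frac{F/\tilde F-\sum_\ell q_\ell u^\ell}{u^{\ell_1}-u^{\ell_2}}.$$
The numerator vanishes when $u=1$, where the denominator has a simple zero. Hence $\gamma$ is analytic near $\mathbf 1$, and
$$\gamma(\mathbf 1)=\frac{E(J-J')-\sum_\ell\ell q_\ell}{\ell_1-\ell_2}=0.$$
Real points of $\Pi$ near $\mathbf 1$ correspond to type laws $p_i'=p_iw_i$, so we may regard $\gamma$ as a function of $p'$.

Take $N$ and $V$ from Lemma 4.1, with $|V|\le\frac12\min(q_{\ell_1},q_{\ell_2})$. At time $N$, draw $L$ from the law obtained from $q$ by adding $V$ to $q_{\ell_1}$ and subtracting $V$ from $q_{\ell_2}$. Then $L\sim q$ under $p$, and $E_{p'}u^L=F/\tilde F$.

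Let $\Xi$ be the vector of type counts in $\xi_1,\dots,\xi_N$, plus $(0,L,-L)$. It has exponential tails. Since $\prod_{n\le N}w_{\xi_n}$ is the likelihood ratio of $p'$ to $p$,
$$E_pw^\Xi=E_{p'}u^L=F/\tilde F\quad\text{at the real points of }\Pi\text{ near }\mathbf 1.\tag{4.2}$$
Let $Q$ be the law of $Z^{\rm in}$, and let $Q'$ be the law of $\tilde Z^{\rm in}+\Xi$, with independent summands. For bounded $r$, (4.2) shows that $Q-Q'$ satisfies the first condition of Lemma 4.2. For unbounded $r$, the quadratic Taylor polynomial of $\hat Q-\hat Q'$ equals that of $F-\tilde F\,E_pw^\Xi$, so the second condition holds. Lemma 4.3 now gives stopping rules with a common final law $\rho$.

*Step 4: The coupling.* Consider two experiments.

- Generate an initial segment from $\mu$, together with $Z^{\rm in}$, as in Step 2. Then generate types until the walk from $Z^{\rm in}$ stops.
- Generate an initial segment from $\nu$, together with $\tilde Z^{\rm in}$. Generate $\xi_1,\dots,\xi_N$ and $L$. Then generate further types until the walk from $\tilde Z^{\rm in}+\Xi$ stops.

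Each experiment uses its own copy of Step 2. Both end at a point with law $\rho$, so we may realize them with the *same* final point $z$, conditionally independently given $z$.

Independently of both, take i.i.d. blocks $O_1,O_2,\dots$ conditioned to have type 0, and one further chain started at $o$. In each experiment, follow the initial segment by the blocks prescribed by the types, using $O_j$ for the $j$th type 0. Then append the further chain. Call the resulting paths $X$ and $Y$. Each experiment stops an i.i.d. sequence of blocks at a stopping time, so both paths are $P$-chains by the strong Markov property.

Both experiments use exactly $O_1,\dots,O_{z_0}$. Both paths reach the appended chain at time
$$b(z_1+z_2)+\sum_{j\le z_0}\operatorname{length}(O_j),$$
which therefore bounds $\eta$. Put $\Sigma=z_1r_1+z_2r_2+\sum_{j\le z_0}\operatorname{reward}(O_j)$. The rewards of $X$ and $Y$ before that time are, respectively,
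$$\Sigma+(S-Mr_2-\delta J)\quad\text{and}\quad\Sigma+(S'-Mr_2-\delta J')-\delta L,$$
each with its own copy of $M$. The first parenthesis differs from $c$ by less than $\delta$, and the second differs from zero by less than $\delta$. This proves (4.1). Under the hypothesis of assertion 2, no rounding occurs.

The numbers of blocks have finite means and are independent of the $O_j$, so the coupling is admissible. For bounded $r$, these numbers have exponential tails, as do $M$ and the block lengths. This gives assertion 1.

Finally, given $L$ and everything up to the end of its $N$th block, the remainder of $Y$ is a chain from $o$. Thus the conditional law of $L$ given $Y$ and $V$ is the one specified in Step 3, which proves assertion 3. ■

COROLLARY 4.5: *Suppose that Assumption A holds.*

1. *Let the rewards be nonlattice. For every $\epsilon>0$ and every bounded law with mean $\Delta$, there are an admissible coupling and a variable $V$ with that law such that $|H-V|<\epsilon$ almost surely. In particular, one can achieve $|H-\Delta|<\epsilon$, and $\Delta>0$ if and only if some admissible coupling has $H>0$ almost surely.*
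2. *Let $r$ be integer valued, with $1\in\Lambda$. Every nondegenerate finitely supported law on $\mathbb Z$ with mean $\Delta$ is the law of $H$ under an admissible coupling.*

PROOF: For the first part, take $c=\Delta$ and $\delta\in\Lambda\cap(0,\epsilon/4)$. Let $L$ be a mean-preserving rounding of $(V-\Delta)/\delta$, plus an independent fair sign. Apply Theorem 4.4 to the law of $L$, and draw $V$ from its conditional law given $L$. Then $|H-V|<4\delta$. The remaining statements follow by taking $V=\Delta$ and using (2.2). For the second part, take $c=0$ and $\delta=1$. ■

## 5. POLICY ITERATION, PATHWISE OPTIMALITY, AND THE LEAST COUPLING TIME

### 5.1. Fixed Run Lengths

THEOREM 5.1: *For every MDP as in Section 2, there are a fixed run length $n$ and a choice of couplings, one for each $d\in D$, such that the work per iteration has exponential tails and*
$$P\big(d_{j+1}\in\phi(d_j)\text{ for all }j\big)=1.$$
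*In particular, $d_j\in D^*$ for all $j\ge|D|$ almost surely. If the rewards are nonlattice under every rule, one may take $n=1$.*

PROOF: As in [2, Lemma 5.1], finiteness gives an $\epsilon>0$ such that Step (iii) selects from $\phi(d)$ whenever $\hat h-h_d$ is uniformly within $\epsilon$ of a constant.

For each $d$ with $\Lambda_d\ne\{0\}$, pick a positive $\delta_d\in\Lambda_d$. Choose $n$ with $3\delta_d/n<\epsilon$ for all such $d$. In the nonlattice case, the $\delta_d$ can be picked so that $n=1$. Regard $n$ independent chains as one chain on $\mathbb X^n$, whose reward is the average of their rewards. Its group contains $\delta_d/n$. Apply Theorem 4.4 to this chain, with $c=\Delta$ and $q$ uniform on $\{-1,1\}$. For each $x$, we obtain a coupling with
$$|\hat h(x)-h_d(x)+\nu_dh_d|<\epsilon\quad\text{almost surely}.$$
To combine these couplings, first draw $(Y^1,\dots,Y^n)$ and then draw each other family from its conditional law.

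Suppose instead that $\Lambda_d=\{0\}$. The reward of a path from $o$ to $o$ is then proportional to its length, with factor $g_d$. Hence $r_d-g_d$ sums to $h_d(x)-h_d(o)$ along every path from $x$ to $o$. Any coupling with $\eta<\infty$ gives $H=h_d(x)-h_d(Y_0)$, so $\hat h-h_d$ is constant. Here it suffices to run each path independently until it meets its reference path.

The final claim about $D^*$ follows from (2.1). ■

In the example of Section 3, one replication therefore selects the optimal action at every iteration.

### 5.2. Pathwise Optimality Against All Policies

Let $S_t^\psi$ be the total reward of a policy $\psi$ in periods $0,\dots,t-1$. Policies may be randomized and history dependent.

THEOREM 5.2: *Suppose that $D^*=\{d^*\}$. Suppose also that either the rewards under $d^*$ are nonlattice, or all $r(x,a)$ are integers and $1\in\Lambda_{d^*}$. There is a constant $K$ such that, for every initial state and every policy $\psi$, the trajectories of $\psi$ and $d^*$ can be coupled with*
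$$E\,\#\{t:S_t^\psi>S_t^{d^*}\}\le K.$$

PROOF: Call the use of an action $a\ne d^*(x)$ in state $x$ a *deviation*. Compare two trajectories from $x$: one always uses $d^*$, and the other uses $a$ once and then $d^*$. By uniqueness, the expected total advantage of the first is
$$r(x,d^*(x))-r(x,a)+\sum_y[p(y|x,d^*(x))-p(y|x,a)]h_{d^*}(y)>0.$$
Apply Theorem 4.4 from period 1 on. In the nonlattice case, keep the total advantage above half its mean. In the integer case, take $\delta=1$, $c=r(x,a)-r(x,d^*(x))$, and $q$ supported on the nonnegative integers.

In both cases we obtain a coupling, which we call the *repair* of $(x,a)$, with three properties. The total advantage is nonnegative. Conditionally on the deviating trajectory, it is at least $\theta$ with probability at least $\theta$, for some $\theta>0$. The time from which the states and actions agree has exponential tails. The constants can be chosen uniformly over the finitely many pairs $(x,a)$.

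Let $\psi_k$ follow $\psi$ until it has made $k$ deviations, and use $d^*$ thereafter. Given a trajectory $\omega^k$ of $\psi_k$, let $\tau_k$ be the time of its $k$th deviation. If $\tau_k=\infty$, put $\omega^{k-1}=\omega^k$. Otherwise, obtain $\omega^{k-1}$ by replacing the part from $\tau_k$ onward with its repair, drawn from the conditional law given that part. The result is distributed as a trajectory that follows $\psi$ until a $k$th deviation is called for, and uses $d^*$ from then on. This is the law of $\psi_{k-1}$.

Kolmogorov's extension theorem gives a sequence $(\omega^k)_{k\ge0}$ that is Markov in the decreasing direction, with these transitions. Since $\omega^k$ and $\omega^{k-1}$ agree before $\tau_k\ge k-1$, the sequence converges coordinatewise to a trajectory of $\psi$. We couple this limit with $\omega^0$, which is a trajectory of $d^*$.

Let $\eta_k$ and $H_k\ge0$ be the duration and total advantage of the $k$th repair, both zero if $\tau_k=\infty$. We have
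$$S_t^{d^*}-S_t^\psi=\sum_{k\ge1}[S_t(\omega^{k-1})-S_t(\omega^k)].$$
The $k$th term is zero for $t\le\tau_k$, equals $H_k$ for $t\ge\tau_k+\eta_k$, and is at least $-C(t-\tau_k)$ in between.

If the sum is negative, there is a least $k$ with $\tau_k<t<\tau_k+\eta_k$. The finite $\tau_j$ are strictly increasing, so all earlier repairs are complete at time $t$. At most $\eta_k$ indices $j\ge k$ have $\tau_j<t$, and each contributes at least $-C\eta_k$. Hence
$$\#\{t:S_t^\psi>S_t^{d^*}\}\le\sum_k\eta_k1_{\mathcal E_k},\qquad\mathcal E_k=\Big\{\tau_k<\infty,\ \sum_{j<k}H_j<C\eta_k^2\Big\}.\tag{5.1}$$

Let $I_j$ indicate that $\tau_j=\infty$ or $H_j\ge\theta$. Then $P(I_j=1\mid\omega^j,\omega^{j+1},\dots)\ge\theta$, and these trajectories determine $I_{j+1},I_{j+2},\dots$. Thus $\sum_{j<k}I_j$ stochastically dominates a binomial variable with parameters $k-1$ and $\theta$.

On $\mathcal E_k$, either $\sum_{j<k}I_j\le\theta(k-1)/2$ or $C\eta_k^2\ge\theta^2(k-1)/2$. Hoeffding's inequality and the exponential tails give $P(\mathcal E_k)\le Ce^{-\sqrt k/C}$, uniformly in $\psi$. Since $E\eta_k^2\le C$, the Cauchy–Schwarz inequality bounds the mean of (5.1) by a constant. ■

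The theorem has a consequence that makes no reference to couplings.

COROLLARY 5.3: *Under the same hypotheses, for every policy $\psi$ and all nondecreasing utility functions $U_t:\mathbb R\to[0,1]$,*
$$\sum_{t\ge1}\big[EU_t(S_t^\psi)-EU_t(S_t^{d^*})\big]^+\le K.$$

PROOF: The $t$th term is at most $P(S_t^\psi>S_t^{d^*})$ under the coupling. ■

### 5.3. The Least Coupling Time

We return to a single chain, now with finitely many states, and treat two reward models together.

- **Case I.** The rewards $R_k=r(X_k)$ are integers, and $1\in\Lambda$. Put $\mathbb G=\mathbb Z$.
- **Case II.** Given the states, the rewards $R_k$ are independent. The law of $R_k$ depends only on $X_k$, and has mean $r(X_k)$, a bounded density, and exponential tails. Put $\mathbb G=\mathbb R$.

Case II includes positive reward rates earned over exponential holding times. A coupling now joins two sequences $(X_k,R_k)$ and $(Y_k,R'_k)$. We use the realized rewards in defining $H$ and admissibility, and $\eta$ is the time from which both states and rewards agree.

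Let $S_t$ and $S_t'$ be the two total rewards before time $t$, each centered by subtracting $gt$. With $\mathfrak n$ the standard normal density, define
$$\sigma^2=\lim_{t\to\infty}\frac{\operatorname{var}S_t}t,\qquad v=\lim_{t\to\infty}(\operatorname{var}S_t-\operatorname{var}S_t'),\qquad\Gamma=\mathfrak n(1)\frac{|v|}{\sigma^2}=\frac{|v|}{\sigma^2\sqrt{2\pi e}}.$$

THEOREM 5.4: *Let $c\in\mathbb G$ satisfy $\epsilon:=\Delta-c\in(0,\frac12]$. The following hold with a constant $C$ that does not depend on $\mu$, $\nu$, or $c$.*

1. *Some admissible coupling has $E\eta\le2\Gamma\log(1/\epsilon)+C$, with $H\in\{c,c+1\}$ in Case I and $H\in\{\Delta-\epsilon,\Delta+\epsilon\}$ in Case II.*
2. *Every admissible coupling with $E|H-\Delta|\le2\epsilon$ has $E\eta\ge2\Gamma\log(1/\epsilon)-C$. This includes every admissible coupling with $H\ge c$ almost surely.*

PROOF: *Step 1: Fourier estimates.* Put $P_\theta(x,y)=E[e^{i\theta(R_0-g)}|X_0=x]P(x,y)$. Frequencies range over $[-\pi,\pi]$ in Case I and over $\mathbb R$ in Case II. A measure on states and centered rewards has a row vector as its Fourier transform, and each transition multiplies this vector by $P_\theta$.

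Perturbation of the simple eigenvalue 1 (see [8]) gives, for complex $|\theta|\le\theta_0$,
$$P_\theta^t=\lambda(\theta)^tu(\theta)\ell(\theta)+O(e^{-t/C}),\qquad\lambda(\theta)=1-\sigma^2\theta^2/2+O(\theta^3).$$
The right and left eigenvectors $u$ and $\ell$ are analytic. We normalize them by $\ell u=\ell\mathbf 1=1$, so that $u(0)=\mathbf 1$ and $\ell(0)=\varpi$. Differentiating the expansion shows that $u'(0)=ih$, that $ES_t^4\le Ct^2$, that $v$ exists, and that
$$\log\frac{\mu u(\theta)}{\nu u(\theta)}=i\Delta\theta-\frac{v\theta^2}2+O(\theta^3).\tag{5.2}$$
In Case II, the reward noise gives $\sigma^2>0$. In Case I, $\sigma^2=0$ would force $r-g$ to sum to zero on every closed path, contradicting $1\in\Lambda$.

On the remaining frequencies, $P_\theta^t$ and its derivative have exponentially small $L^2$ norms for $t\ge2$. In Case I, this holds because an eigenvalue of modulus one would force $\theta\Lambda\subset2\pi\mathbb Z$. In Case II, the characteristic functions of the rewards are square integrable, and their moduli are bounded away from one on these frequencies.

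The Cauchy–Schwarz inequality with weight $1+s^2/t$ and Plancherel's identity give $\|f\|_1\le C(t^{1/4}\|\hat f\|_2+t^{-1/4}\|\hat f'\|_2)$. Thus, for a fixed $c_0>0$,
$$|\hat f|+t^{-1/2}|\hat f'|\le be^{-c_0t\theta^2}\quad\Longrightarrow\quad\|f\|_1\le Cb.\tag{5.3}$$
The exponentially small terms above add at most $Ct^{-3/2}$ to such bounds.

Let $f_t$ and $\tilde f_t$ be the densities of $(X_t,S_t-c)$ and $(Y_t,S_t')$. Let $\mathfrak n_t$ be the centered normal density with variance $\sigma^2t$. By (5.2),
$$e^{-i\theta c}\mu u-\nu u=-v\theta^2/2+O(\epsilon|\theta|+|\theta|^3).$$
Also, $\lambda^t=e^{-\sigma^2t\theta^2/2}+O(t|\theta|^3e^{-c_0t\theta^2})$, and both expansions have corresponding bounds for the derivative. Hence (5.3) gives, for $t\ge2$,
$$\Big\|f_t-\tilde f_t-\frac v2\,\varpi\otimes\mathfrak n_t''\Big\|_1\le C(\epsilon t^{-1/2}+t^{-3/2}).\tag{5.4}$$
Similarly, for $\delta\in\mathbb G\cap(0,1]$,
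$$\|\tilde f_t(\cdot,\cdot-\delta)-\tilde f_t\|_1\le C(\delta t^{-1/2}+t^{-3/2}).\tag{5.5}$$
In Case I, $\mathfrak n_t''$ is restricted to $\mathbb Z-gt$. By Poisson summation, this changes its transform by an exponentially small amount. The sums involving it below differ from the corresponding integrals by $O(t^{-3/2})$. Note that $\int|\mathfrak n_t''|=4\mathfrak n(1)/(\sigma^2t)$.

*Step 2: The lower bound.* For $2\le t\le\epsilon^{-2}$, put $b=(\epsilon\sqrt t)^{1/2}$. Let $\chi$ equal one on $[-\sigma\sqrt t,\sigma\sqrt t]$ and fall linearly to zero over a distance $b\sqrt t$ on each side. On $\{\eta\le t\}$, we have $S_t-S_t'=H$. Since $E|H-c|\le3\epsilon$,
$$|E\chi(S_t-c)-E\chi(S_t')|\le P(\eta>t)+3\epsilon/(b\sqrt t).$$
Because $\mathfrak n_t''$ vanishes at $\pm\sigma\sqrt t$, we have $\int\chi\mathfrak n_t''=-2\mathfrak n(1)/(\sigma^2t)+O(b^2/t)$. Now (5.4) yields
$$P(\eta>t)\ge\Gamma/t-C(\epsilon t^{-1/2}+t^{-3/2}+\epsilon^{1/2}t^{-3/4}).$$
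Summing over $t\le\epsilon^{-2}$ proves the lower bound. If $H\ge c$, then $E|H-\Delta|\le E(H-c)+\epsilon=2\epsilon$.

*Step 3: Choosing $H$.* Let $(\delta,\beta)=(1,\epsilon)$ in Case I and $(\delta,\beta)=(2\epsilon,\frac12)$ in Case II, so that $\delta\beta=\epsilon$. Put $m=\lceil K_0/\epsilon^2\rceil$ for a large constant $K_0$, and define
$$\zeta(s)=\frac a2\big[\sin(s/\sqrt m)-E\sin(S_m'/\sqrt m)\big],\qquad|a|\le1.$$
Given the whole second sequence, let $B$ be Bernoulli with parameter $\beta[1+\zeta(S_m')]$. We will arrange that $H=c+\delta B$. The dependence of $B$ on $S_m'$ serves to cancel $v$.

By the central limit theorem and uniform integrability,
$$E\big[\zeta(S_m')(S_m'+h(Y_m))\big]=\frac a2\big(\sigma^2e^{-\sigma^2/2}+o(1)\big)\sqrt m,$$
uniformly in $\nu$. For large $K_0$, we can therefore choose $|a|\le1$ so that
$$2\epsilon E\big[\zeta(S_m')(S_m'+h(Y_m))\big]=v-\delta^2\beta(1-\beta).\tag{5.6}$$

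Let $\mathrm{tv}_t$ be the total variation distance between the laws of
$$(X_k,S_k-c)_{k\ge t}\quad\text{and}\quad(Y_k,S_k'+\delta B)_{k\ge t}.$$
Goldstein's theorem ([5]; see also [21, Chap. 4]) applies to any two random sequences in a Polish space. It couples them so that, for all $t$ simultaneously, the probability of a disagreement at or after $t$ equals this distance. Agreement from time $t$ on implies $\eta\le t$ and $H=c+\delta B$. It remains to bound $\sum_t\mathrm{tv}_t$.

*Step 4: Times up to $2m$.* Let $2\le t\le m$. If the term $\delta B$ were absent, the Markov property and (5.4) would give a distance of $\Gamma/t+O(\epsilon t^{-1/2}+t^{-3/2})$.

To account for $\delta B$, condition on the states and rewards of the second sequence from time $t$ on. The conditional density $f$ of $S_t'$ depends only on $Y_t$. With $b(s)=\beta[1+\zeta(s+S_m'-S_t')]$, the conditional density of $S_t'+\delta B$ is $f-fb+(fb)(\cdot-\delta)$. Its $L^1$ distance from $f$ is at most
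$$2\beta\|f(\cdot-\delta)-f\|_1+\beta\delta m^{-1/2}.$$
Averaging and applying (5.5), we obtain
$$\mathrm{tv}_t\le\Gamma/t+C(\epsilon t^{-1/2}+t^{-3/2}).$$
Since $\mathrm{tv}_t$ is nonincreasing, it is at most $C/m$ for $t\ge m$. Therefore $\sum_{t<2m}\mathrm{tv}_t\le2\Gamma\log(1/\epsilon)+C$.

*Step 5: Later times.* From time $m$ on, both sequences are Markov with the same transitions. Let $e(\theta)$ be the transform of the difference of their laws at time $m$, so that $|e|\le C$ and $|e'|\le C\sqrt m$. The coefficient of the leading eigenvalue is
$$k(\theta):=e(\theta)u(\theta)=\lambda^mA(\theta)-\beta(e^{i\theta\delta}-1)\Psi(\theta),$$
where
$$A(\theta)=e^{-i\theta c}\mu u-(1-\beta+\beta e^{i\theta\delta})\nu u,\qquad\Psi(\theta)=E\big[\zeta(S_m')e^{i\theta S_m'}u(\theta)(Y_m)\big].$$
By (5.2), $A(0)=A'(0)=0$ and $A''(0)=-v+\delta^2\beta(1-\beta)$. Also, $\Psi(0)=0$ and $\Psi'(0)=iE[\zeta(S_m')(S_m'+h(Y_m))]$. Thus (5.6) gives
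$$k(0)=k'(0)=k''(0)=0.$$

For $j\le3$ and real $|\theta|\le\theta_0$, the $j$th derivatives of $\lambda^m$ and $\Psi$ are $O(m^{j/2})$, and those of $A$ are bounded. Since $\epsilon\sqrt m\le C$, the product rule gives
$$|k'''(\theta)|\le C\sqrt m\,(1+\sqrt m|\theta|)^2.$$
For $t\ge2m$, Taylor's theorem shows that $k\lambda^{t-m}\ell$ satisfies the hypothesis of (5.3) with $b=C\sqrt m\,t^{-3/2}$. Hence
$$\mathrm{tv}_t\le C\sqrt m\,t^{-3/2},\qquad t\ge2m,$$
and these terms have a bounded sum. Finally, Hölder's inequality gives $E\sum_{k<\eta}(|R_k|+|R'_k|)\le C\sum_k\mathrm{tv}_k^{3/4}<\infty$, so the coupling is admissible. ■

COROLLARY 5.5: *In Case II with $v\ne0$, the infimum of $\operatorname{var}H$ over admissible couplings with $E\eta\le W$ lies between two positive multiples of $e^{-W/\Gamma}$ for all large $W$.*

PROOF: The coupling in the first part of Theorem 5.4 has variance $\epsilon^2$. Conversely, variance at most $\epsilon^2$ implies $E|H-\Delta|\le\epsilon$, so the second part applies. ■

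*Remark 5.6:* Estimate (5.4) also holds for $\epsilon=0$, and it explains the uniqueness hypothesis in Theorem 5.2. Suppose, in the integer case, that two actions tie and that their next-state laws have $v\neq0$. Using the other action once changes the distribution function of the total reward by order $1/t$ in both directions. The sum in Corollary 5.3 then diverges for suitable $U_t$.

## 6. CONCLUSIONS

We have shown that, within the class of bounded laws and up to rounding, unbiasedness is the only restriction on the coupling estimator of the bias. Growing run lengths are therefore not an intrinsic requirement of SBPI, although unbounded work can be unavoidable when paths are coupled step by step. The same result makes sample-path arguments a complete method for strict comparisons with nonlattice rewards, and it turns average optimality into pathwise optimality against all policies. For two broad reward models, we have also found the shortest such arguments to within a constant.

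For deterministic nonlattice rewards, we have not determined how the least coupling time grows with the accuracy. It also remains open whether useful approximations to these couplings can be learned during a simulation, as has been done for importance sampling [9].
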